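# Spike times alone determine the susceptibility of a non-refractory leaky integrate-and-fire neuron for three classes of unknown noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known fluctuation-response relations for integrate-and-fire neurons in continuous time require the subthreshold voltage and information about the noise. Here we obtain the susceptibility from spontaneous spike times only. We consider a leaky integrate-and-fire neuron without refractory period whose membrane time constant and threshold-reset distance are known. We prove that its power spectrum determines its susceptibility, through one explicit limit formula, for two infinite-dimensional classes of noise. In the first, exponentially distributed stays at one suprathreshold level alternate with independent subthreshold episodes of arbitrary shape and duration. The second is Gaussian white noise plus inhibitory shot noise. For finite-state Markov noise with distinct suprathreshold levels and no level exactly at threshold, we prove that the joint distribution of two adjacent interspike intervals determines the susceptibility. An example shows that no such statement holds for general stationary noise. The method also explains the undamped oscillation of the susceptibility under two-state noise.

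## I. Introduction

In thermal equilibrium, the power spectrum of an observable determines its response to the conjugate force, and nothing about the heat bath needs to be known except its temperature [1]. Far from equilibrium, fluctuation-response relations still exist, but they involve auxiliary variables that are often hard to observe [2].

For a neuron, the natural observable is the spike train. The power spectrum and the susceptibility of the leaky integrate-and-fire (LIF) model are known exactly for Gaussian white noise [3–5] and for shot noise with exponential amplitudes [6]. Droste and Lindner calculated both for a colored noise, the dichotomous Markov process [7]. They noticed that their expressions have the same form as those for white noise. They also found an undamped oscillation in both functions, which they explained for the spectrum but not for the susceptibility.

Lindner later pointed out that, in spite of their resemblance, spectrum and susceptibility could apparently not be expressed by each other in any of these models [8]. For Gaussian noise, he obtained a relation by adding two ingredients: the cross-spectrum of spikes and voltage, and the spectrum of the noise. The extensions to refractoriness, shot noise and voltage response [9–11] also involve the voltage. Spike statistics suffice if they identify the model, as rate and coefficient of variation do for the two parameters of a Gaussian white input [12]. For a general diffusion, however, one first-passage distribution does not identify the model [13]. Response formulas for networks in discrete time, based on the spike-train distribution of a specified model, are given in [14].

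In this work, we show that neither the voltage nor the parameters of the noise are needed, provided that the neuron has no refractory period and the noise belongs to one of three classes. For two of them, which are nonparametric and contain the noises of [3–5] and [7], a single formula turns the power spectrum into the susceptibility. The third consists of finite-state Markov noises, for which the spike train is in general not a renewal process. There, two adjacent intervals take the place of the spectrum.

Section II defines the classes and derives an identity for first-passage times. In Sec. III, we use it to calculate the susceptibility and to explain its oscillation. The main result is in Sec. IV. Section V treats multi-state noise and gives a counterexample for unrestricted noise, and Sec. VI discusses the limitations. The longer proofs are in the appendices.

## II. Model and first-passage problem

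The membrane potential obeys
$$\dot v=-v+\eta(t)+\varepsilon s(t).\tag{1}$$
The stationary noise $\eta$ includes the mean input, and $\varepsilon s$ is a weak signal. When $v$ reaches $v_T$, a spike is recorded and $v$ is held at $v_R$ for a refractory period $\tau\ge0$, during which the noise keeps evolving. The membrane time constant is the unit of time, and $v_T-v_R=1$ is the unit of voltage. We consider three classes of noise.

**(A) Up/down noise.** Up periods and down periods alternate and are independent. In an up period, $\eta=v_T+c$ with $c>0$, and the duration is exponential with rate $k>0$. In a down period, $\eta$ follows an arbitrary random path in a fixed compact subset of $(-\infty,v_T)$. The down periods are identically distributed, with a positive duration of finite mean. The dichotomous noise of [7] is the case of a constant path and an exponential duration.

**(B) White noise.** Here $\eta=\mu+\sqrt{2D}\,\xi(t)-\sum_j a_j\delta(t-\theta_j)$, where $\xi$ is Gaussian white noise and $D>0$. The $\theta_j$ form a Poisson process of rate $\lambda\ge0$, and the amplitudes $a_j>0$ have an arbitrary common distribution with finite mean. All these ingredients are independent.

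**(C) Multi-state noise.** An irreducible Markov chain with finitely many states and rate matrix $Q$ produces the input $v_T+c_i$ in state $i$, with $c_i\neq0$. The positive values $c_1,\dots,c_m$, $m\ge1$, are distinct.

We call the up state in (A) and the states $1,\dots,m$ in (C) *firing states*. The memoryless noise (B) counts as having a single firing state, so that $m=1$ in (A) and (B). For bounded $s$ and small $|\varepsilon|$, all three classes have the following *regeneration property*. A trajectory reaches the threshold without overshoot and, almost surely, in a firing state. Given that state, the subsequent input is independent of the past.

The interspike intervals $T$ have a finite mean $1/r_0$. In (A) and (C), this is because every sufficiently long stay in a firing state causes a spike. For (B), see Appendix A. Let $J$ be the state at the end of an interval that began in state $i$, and set
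$$R_{ij}(z)=\mathbb E_i[e^{-zT};J=j].$$
The matrix $R(0)$ has positive entries. We denote its invariant probability row vector by $\pi$. For $m=1$, we write $\rho(z)$ for $R(z)$. The spike train is then a renewal process, with power spectrum
$$S(f)=r_0\,\mathrm{Re}\,\frac{1+\rho(-2\pi if)}{1-\rho(-2\pi if)}.\tag{2}$$

To define the susceptibility, let the neuron be stationary until $t=0$, and let $s$ be bounded with compact support in $[0,\infty)$ and Laplace transform $\tilde s$. In terms of the spike times $t_n$,
$$\frac{d}{d\varepsilon}\,\mathbb E\sum_{t_n>0}e^{-zt_n}\Big|_{\varepsilon=0}=\chi(z)\,\tilde s(z),\qquad \mathrm{Re}\,z>0.\tag{3}$$
Thus $\chi$ is the Laplace transform of the linear response kernel. The susceptibility at frequency $f$ is its limit as $z\to-2\pi if$.

Now set $\varepsilon=0$ and start a trajectory at $v_T-u$ in the firing state $i$. Let $T(u)$ be its first-passage time to the threshold and $J(u)$ the state at that time. Define
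$$\Phi_z(u)_{ij}=\mathbb E_i[e^{-zT(u)};J(u)=j],\qquad \Phi_z(0)=I.$$
The distance between two trajectories with the same input decays like $e^{-t}$. When the trajectory started at distance $u$ arrives, the one started at distance $u+w$ is therefore $we^{-T(u)}$ below threshold. With unit row vectors $\mathbf e_j$, regeneration gives
$$\mathbf e_i\Phi_z(u+w)=\mathbb E_i\big[e^{-zT(u)}\,\mathbf e_{J(u)}\Phi_z(we^{-T(u)})\big].\tag{4}$$

**Lemma 1.** *In classes (A)–(C), for $\mathrm{Re}\,z>0$, there is a matrix $G(z)$ such that*
$$\partial_u\Phi_z(u)=-\Phi_{z+1}(u)\,G(z),\qquad u\ge0.\tag{5}$$

*Proof.* Appendix A shows that $\Phi_z(w)=I-wG(z)+o(w)$ as $w\downarrow0$. By (4) and dominated convergence, $\Phi_z$ is Lipschitz and its right derivative is the right side of (5). That side is continuous in $u$. ∎

Applying (5) twice shows that the $o(w)$ term is $O(w^2)$. For $m=1$, we write $\phi_z$ and $g$ for $\Phi_z$ and $G$. In this case, $u\mapsto e^{T(u)}$ is a self-similar Markov process in the sense of Lamperti, and (5) is the known moment recursion for such processes [15].

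## III. Susceptibility

The result is easily guessed from a small downward kick of size $\varepsilon$ at $t=0$. Take $m=1$ and $\tau=0$. When the unperturbed neuron fires next, at $t_1$, the kicked one is $\varepsilon e^{-t_1}$ below threshold. The Laplace transform of the first spike time thus changes by $-\varepsilon g(z)\,\mathbb E\,e^{-(z+1)t_1}$, and the later spikes contribute the renewal factor $1/(1-\rho(z))$. Appendix B proves the corresponding statement for general signals.

**Theorem 1.** *In classes (A)–(C), for any $\tau\ge0$, the derivative in (3) exists and*
$$\chi(z)=\frac{r_0}{1+z}\,\pi\big[I-e^{(z+1)\tau}R(z+1)\big]\,G(z)\,[I-R(z)]^{-1}\mathbf 1,\tag{6}$$
*where $\mathbf 1$ is the column vector of ones.*

The renewal factor is familiar from population equations [16]. Equation (6) contains the current susceptibilities of [3,4,7] and accounts for their common form. For dichotomous noise, (5) is the rule that differentiating a hypergeometric function raises its three parameters by one.

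We can now explain the oscillation found in [7]. In class (A), the shortest possible interval is $T_d=\tau+\ln(1+1/c)$. It occurs with a probability $q\in(0,1)$, and the rest of the interval distribution has a density. Moreover, $g(z)=z/c+O(1)$. Both facts are shown in Appendix A. By (6) and the Riemann–Lebesgue lemma,
$$\chi(-2\pi if)=\frac{r_0}{1-qe^{2\pi ifT_d}}\left[\frac1c-\frac{q\,e^{2\pi if(T_d-\tau)}}{c+1}\right]+o(1),\qquad f\to\infty.\tag{7}$$
This extends the high-frequency limit of [7] to the whole class.

To interpret (7), note that $c$ and $c+1$ are the up-state speeds at threshold and reset. An upward kick makes a fraction $\varepsilon r_0/c$ of an ensemble fire at once. It also opens a gap in the up-state density just above the reset. This gap reaches the threshold after a time $T_d-\tau$, with weight $\varepsilon r_0q/(c+1)$. The surplus and the gap then recur with period $T_d$, losing a factor $q$ in each round. The response kernel therefore contains two combs of $\delta$ peaks with opposite signs. Their spacing causes the oscillation, and their offset $\tau$ causes the beating reported in [7].

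## IV. Susceptibility from the power spectrum

In this section, $\tau=0$ and the noise belongs to class (A) or (B). The spectrum determines the interval distribution in a standard way. Integrating the autocorrelation function against $e^{-z|t|}$ and using Parseval's relation gives
$$\int_{-\infty}^{\infty}\frac{2z\,S(f)}{z^2+4\pi^2f^2}\,df=r_0\frac{1+\rho(z)}{1-\rho(z)}-\frac{2r_0^2}{z},\qquad \mathrm{Re}\,z>0.\tag{8}$$
The limit $z\to+\infty$ yields $r_0$, after which (8) yields $\rho(z)$. The lower end of the interval distribution is $T_{\min}=-\lim_{z\to+\infty}z^{-1}\ln\rho(z)$.

The only factor in (6) that is not yet known is $g$. It describes trajectories that start next to the threshold, whereas every observed interval starts at the reset. Since $\phi_z(1)=\rho(z)$, integrating (5) gives
$$g(z)\int_0^1\phi_{z+1}(u)\,du=1-\rho(z),\tag{9}$$
and so
$$\chi(z)=\frac{r_0}{1+z}\,\frac{\phi_{z+1}(0)-\phi_{z+1}(1)}{\int_0^1\phi_{z+1}(u)\,du}.\tag{10}$$
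We thus need the profile $\phi_{z+1}$ between threshold and reset, but only up to a constant factor.

Introduce the operator
$$(K_z\psi)(u)=\rho(z)\int_0^u\psi(u')\,du'+\int_u^1\psi(u')\,du',\tag{11}$$
which is known from the spectrum. By (5),
$$K_z\phi_{z+1}=\frac{1-\rho(z)}{g(z)}\,\phi_z.\tag{12}$$
The unknown $g$ enters only through a constant, which is finite and nonzero by (9). We can therefore descend from $z+N$ to $z+1$ without knowing the noise. As the starting profile we take $\rho(z+N)^{\vartheta(u)}$, where
$$\vartheta(u)=\frac{\ln[1+(e^{T_{\min}}-1)u]}{T_{\min}}\quad\text{if }T_{\min}>0,\qquad \vartheta(u)=u\quad\text{if }T_{\min}=0.$$
The power is defined by continuing $\ln\rho$ vertically from the real axis, which is possible for large $N$.

**Theorem 2.** *Let $\tau=0$, and let the noise be any member of class (A) or (B). Put*
$$\psi_N=K_{z+1}K_{z+2}\cdots K_{z+N-1}\big[\rho(z+N)^{\vartheta(\cdot)}\big].$$
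*Then for every $z$ with $\mathrm{Re}\,z\ge0$, and in particular at every real frequency,*
$$\boxed{\;\chi(z)=\frac{r_0}{1+z}\,\lim_{N\to\infty}\frac{\psi_N(0)-\psi_N(1)}{\int_0^1\psi_N(u)\,du}\;}\tag{13}$$
*Hence any two such neurons with the same power spectrum have the same susceptibility. In class (A), the error of the $N$th approximation at fixed $z$ is $O(\delta_N)$, where $\delta_N=\mathbb E[e^{-N(T-T_{\min})};T>T_{\min}]$.*

This is our main result, and it is proved in Appendix C. The formula converges for different reasons in the two classes. In class (A), the starting profile is asymptotically exact, because trajectories that never leave the up state dominate at large $N$. These are the trajectories that produce the undamped oscillation of the spectrum, whose period $1/T_{\min}$ fixes $\vartheta$. In class (B), the starting profile need not be asymptotically exact, but the recursion forgets the error.

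The first approximations can already be accurate. In class (B), $N=1$ gives $-r_0\ln\rho(z+1)/(1+z)$. For purely Gaussian noise with $\mu=v_T$ and $D=1$, the first two approximations to $\chi(0)/r_0\approx0.663$ are $0.648$ and $0.662$.

Theorem 2 does not work by identifying the noise, which is impossible in class (A). The path in a down period can be replaced by any other with the same duration and the same value of $\int e^t\eta\,dt$, and no spike will move.

## V. Susceptibility under multi-state noise

With several firing states, the noise carries memory across spikes. This already happens for dichotomous noise with both levels above threshold, a regime not treated in [7]. Equation (6) now contains the unknown matrix function $G$.

An interval in which the noise stays in state $j$ has exactly the length $\ln(1+1/c_j)$, so it reveals the state at the preceding spike. Pairs of intervals therefore give access to the vector $\pi R(z)$. At high frequencies, this vector is a sum of $m$ undamped oscillations. Appendix D shows that the expansions of their amplitudes in powers of $1/z$ determine $G$.

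**Theorem 3.** *Let $\tau=0$. If two noises of class (C), possibly with different numbers of states, produce the same joint distribution of two adjacent interspike intervals, then they produce the same susceptibility.*

Some restriction on the noise is necessary, even if the entire law of the spike train is known. Take the stationary spike train $\{t_n\}$ of a class (A) neuron with $\tau=0$, and choose a number $c_*>c$. Draw a voltage path, smooth between spikes, that leaves $v_R$ with slope $c_*+1$ after each spike and returns to $v_R$ without reaching $v_T$. Let it rest there and then rise to $v_T$, arriving with slope $c_*$ at the next spike time. Use the same two short transients for all spikes. The input $\eta=\dot v+v$ is stationary, bounded and continuous, and it generates exactly the given spike train.

Under this input, the spike-time shifts $y_n=dt_n/d\varepsilon$ satisfy
$$c_*y_n=(c_*+1)e^{-(t_n-t_{n-1})}y_{n-1}-\int_{t_{n-1}}^{t_n}e^{-(t_n-t)}s(t)\,dt.$$
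The recursion is a uniform contraction, since $e^{-T_{\min}}=c/(c+1)<c_*/(c_*+1)$. The crossings are transversal, and elsewhere the voltage keeps a distance from the threshold. A weak signal therefore shifts all spikes by $O(\varepsilon)$, uniformly, without creating or removing any. Averaging $-z\sum_n y_ne^{-zt_n}$ gives
$$\chi(z)=\frac{r_0z}{1+z}\,\frac{1-\rho(z+1)}{c_*-(c_*+1)\rho(z+1)}.\tag{14}$$
This depends on $c_*$, and it vanishes at $z=0$, where (10) is positive.

## VI. Concluding remarks

For a non-refractory LIF neuron with noise of class (A) or (B), the susceptibility is one and the same functional of the power spectrum, whatever the parameters and distributions that define the noise. Only the units of time and voltage must be supplied. For class (C), the joint distribution of two adjacent intervals suffices.

The undamped oscillation appeared in [7] as a drawback of discrete noise. Here it is a source of information: it supplies the starting profile in Theorem 2 and the whole reconstruction in Theorem 3.

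Several cases remain open. We have not treated Ornstein–Uhlenbeck noise or excitatory shot noise, and the linear leak is essential for (4). Theorem 1 allows a refractory period, but Theorems 2 and 3 do not. In class (B), this restriction is harmless, because $\tau=T_{\min}$ can be subtracted from all intervals to recover $g$. For colored noise that evolves during the refractory period, we have no reconstruction. Finally, Theorem 3 uses analytic continuation, and we make no claim about its stability under measurement errors.

## Appendix A

Here we find the expansion of $\Phi_z(w)$ for small $w$, and the structure of the interval distribution in class (A).

*Classes (A) and (C).* Start at distance $w$ in the firing state $i$ of class (C). Without a switch, the passage takes the time $w/c_i+O(w^2)$. A switch to $j\ne i$ occurs first with probability $Q_{ij}w/c_i+O(w^2)$. In particular, $\Phi_z(w)=I+O(w)$.

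Consider a trajectory that starts exactly at threshold in a non-firing state $l$. It moves down and first returns at a time $\Theta>0$, in a state $J$. Set $\Psi_{lj}(z)=\mathbb E_l[e^{-z\Theta};J=j]$. By the argument for (4), starting up to $w$ below threshold changes this transform by $O(w)$. Conditioning on the first switch gives $\Phi_z(w)=I-wG(z)+O(w^2)$, with
$$G(z)=B\,[z-Q_{++}-Q_{+-}\Psi(z)],\qquad B=\mathrm{diag}(1/c_1,\dots,1/c_m).\tag{A1}$$
The indices $+$ and $-$ denote the blocks of firing and non-firing states. The same argument in class (A), with $\Theta$ measured from the start of a down period, gives
$$g(z)=[z+k-k\,\mathbb E\,e^{-z\Theta}]/c.\tag{A2}$$

*Class (B).* We use a martingale known from [17]. Define
$$\kappa(p)=(\mu-v_T)p+Dp^2-\lambda\,\mathbb E[1-e^{-pa}],$$
$$F(u,z)=\int_0^\infty p^{z-1}\exp\Big[-pu-\int_0^p\frac{\kappa(p')}{p'}\,dp'\Big]dp.\tag{A3}$$
The generator of $u=v_T-v$ maps $e^{-pu}$ to $[pu+\kappa(p)]e^{-pu}$. By an integration by parts, inserting the factor $pu+\kappa(p)$ in (A3) multiplies the integral by $z$. Hence $e^{-zt}F(u(t),z)$, stopped at any level $u\ge0$, is a bounded martingale. It follows that
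$$F(u+w,z)=F(u,z)\,\mathbb E\,e^{-zT(u+w\to u)},\tag{A4}$$
where $T(u+w\to u)$ is the passage time between the two levels.

If $F(u,z)$ were zero, then by (A4) the Laplace transform (A3) would vanish on a half-line, which is impossible. So $\phi_z(u)=F(u,z)/F(0,z)$ is smooth in $u$ and has no zeros. As $z\downarrow0$, we have $F(0,z)\sim1/z$, while $F(0,z)-F(1,z)$ stays bounded. The mean interval is therefore finite.

*The interval distribution in class (A).* Let $\Omega=v_T+c-\eta\ge0$. Integrating (1) after a spike at time zero gives
$$e^T=e^{T_d}+c^{-1}\int_\tau^Te^t\,\Omega(t)\,dt.$$
Suppose that exactly $n$ down periods precede the next spike, the first starting at the exponential time $\theta$. The integral then equals $W(\theta)=e^\theta\int_{\tau-\theta}^\infty e^t\Omega_n(t)\,dt$. Here $\Omega_n\ge0$ describes these $n$ periods relative to $\theta$ and is independent of $\theta$. Since $W'\ge W$, the law of $W(\theta)$ has a density on $\{W>0\}$. Summing over $n$ shows that the law of $T$ is an atom at $T_d$ plus a part with a density. Both parts have positive weight.

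## Appendix B

We prove Theorem 1. Let $t_1<t_2<\dots$ be the positive spike times in the presence of the signal, $J_n$ the corresponding states, and $t_0$ the preceding spike time. The signal acts on the $n$th spike from the time $a_n$ onward, where $a_1=\max(0,t_0+\tau)$ and $a_n=t_{n-1}+\tau$ for $n\ge2$. Let $t_n'$ and $J_n'$ be the time and state that this spike would have if the signal were switched off at $a_n$. Set
$$H_n(t)=\int_{a_n}^te^{t'}s(t')\,dt',\qquad \delta=2|\varepsilon|\int_0^\infty e^t|s(t)|\,dt.$$
Until its own crossing, the true trajectory differs from the signal-free one by $\varepsilon H_n(t)e^{-t}$. In this comparison, all trajectories are continued without reset.

For $\delta\le1$ and $n\ge2$, the time $t_n-a_n$ is at least the signal-free passage time from distance $1/2$. By regeneration, $\mathbb E\,|e^{-zt_n}|$ and $\mathbb E\,|e^{-zt'_n}|$ therefore decay geometrically in $n$, uniformly for small $\varepsilon$. This justifies all summations below.

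Define the row vectors
$$X_\varepsilon(z)=\sum_n\mathbb E[e^{-zt_n}\mathbf e_{J_n}],\qquad \Delta_\varepsilon(z)=X_\varepsilon(z)-\sum_n\mathbb E[e^{-zt_n'}\mathbf e_{J_n'}].$$
In the last sum, the term $n=1$ does not depend on $\varepsilon$. By regeneration, the other terms add up to $X_\varepsilon R$. Since $\Delta_0=0$,
$$[X_\varepsilon(z)-X_0(z)]\,[I-R(z)]=\Delta_\varepsilon(z).\tag{B1}$$

Now introduce a third trajectory, without signal, that starts at $a_n$ a distance $\delta e^{-a_n}$ below the other two. It stays below both and is the last to reach the threshold. We evaluate the transform of its passage time and final state in two ways, by conditioning at $t_n$ and at $t_n'$:
$$\mathbb E\Big[e^{-zt_n}\mathbf e_{J_n}\Phi_z\big([\delta+\varepsilon H_n(t_n)]e^{-t_n}\big)\Big]=\mathbb E\Big[e^{-zt_n'}\mathbf e_{J_n'}\Phi_z\big(\delta e^{-t_n'}\big)\Big].$$
Inserting $\Phi_z(w)=I-wG(z)+O(w^2)$ and summing over $n$ gives
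$$\Delta_\varepsilon(z)=\big[\delta\,\Delta_\varepsilon(z+1)+\varepsilon Y_\varepsilon(z)\big]G(z)+O(\varepsilon^2),\tag{B2}$$
where
$$Y_\varepsilon(z)=\sum_n\mathbb E\big[e^{-(z+1)t_n}H_n(t_n)\,\mathbf e_{J_n}\big].$$
Equation (B2) shows that $\Delta_\varepsilon(z)=O(\varepsilon)$ for every $z$ with positive real part. The term $\delta\,\Delta_\varepsilon(z+1)$ is therefore $O(\varepsilon^2)$.

Next we show that $Y_\varepsilon\to Y_0$. At the time $\min(t_n,t_n')$, the input is in a firing state and the third trajectory is within $2\delta$ of threshold. Its remaining passage time tends to zero in probability. Since it crosses last, $t_n-t_n'\to0$ in probability and $\Pr(J_n\ne J_n')\to0$. By induction on $n$, the law of $(a_1,t_1,J_1,\dots,t_n,J_n)$ converges weakly to the spontaneous one. Each term of $Y_\varepsilon$ is the mean of a bounded continuous function of these variables, so $Y_\varepsilon\to Y_0$.

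Finally, let $V$ be the time from a given instant to the next spike of the stationary neuron, and $J$ the state at that spike. Exchanging the sum in $Y_0$ with the integral in $H_n$ and using stationarity gives
$$Y_0(z)=\tilde s(z)\,\mathbb E\big[e^{-(z+1)V}\mathbf e_J;\ \text{not refractory}\big].$$
A stationary average equals $r_0$ times the mean integral over one interval. Hence
$$Y_0(z)=\tilde s(z)\,r_0\sum_i\pi_i\,\mathbb E_i\Big[\mathbf e_J\int_0^{T-\tau}e^{-(z+1)y}dy\Big]=\tilde s(z)\frac{r_0}{1+z}\,\pi\big[I-e^{(z+1)\tau}R(z+1)\big].$$
The matrix $I-R(z)$ is invertible for $\mathrm{Re}\,z>0$, so (B1) and (B2) give (6). ∎

## Appendix C

We prove Theorem 2.

*Boundary values.* Equation (10) extends to the imaginary axis if its denominator does not vanish there. At $z=0$, the denominator is positive. At $z=iy\ne0$, we have $|\rho(iy)|<1$, since the interval distribution has an absolutely continuous part. In class (B), this part is provided by the trajectories without jumps. The inequality $|1-e^{-zt}|\le4(1+|z|)(1-e^{-t})$ implies $|g(z)|\le4(1+|z|)g(1)$ for $\mathrm{Re}\,z>0$. Letting $z\to iy$ in (9) now shows that the denominator is nonzero.

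*Normalized recursion.* Fix $z$ with $\mathrm{Re}\,z\ge0$. Write $\phi_n,\rho_n,g_n,K_n$ for the quantities at $z+n$, and let $\|\cdot\|$ be the supremum norm on $[0,1]$. Define
$$h_n=-\phi_n'/\phi_n=g_n\phi_{n+1}/\phi_n.$$
We show below, for each class, that for all $n$ from some $n_0\ge1$ onward,
$$\phi_n\text{ has no zeros on }[0,1],\qquad \mathrm{Re}\,h_n>0,\qquad \|\arg h_n\|=O(1/n).\tag{C1}$$
Given this, we apply a Doob transformation to $K_n$:
$$M_nw:=\frac{g_n\,K_n(\phi_{n+1}w)}{(1-\rho_n)\,\phi_n}=\frac{1}{(1-\rho_n)\phi_n(u)}\Big(\rho_n\int_0^u+\int_u^1\Big)h_n\phi_nw\,du'.\tag{C2}$$
By (12), $M_n1=1$. Let $\gamma_n=\sup|h_n|/\mathrm{Re}\,h_n$, which is $1+O(n^{-2})$ by (C1). Since $|\phi_n|'=-|\phi_n|\,\mathrm{Re}\,h_n$,
$$|M_nw|\le\gamma_n\|w\|\,\frac{|\rho_n|(1-|\phi_n|)+|\phi_n|-|\rho_n|}{|1-\rho_n|\,|\phi_n|}=\gamma_n\|w\|\frac{1-|\rho_n|}{|1-\rho_n|}\le\gamma_n\|w\|.$$
Thus all products $M_n\cdots M_{N-1}$ with $n\geq n_0$ are bounded by one constant.

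Let $P_N=M_{n_0}\cdots M_{N-1}$ and $w_N=\rho_N^{\vartheta}/\phi_N$. It suffices to find constants $b_N$, bounded away from zero, such that
$$\|P_Nw_N-b_N\|\to0.\tag{C3}$$
Indeed, by (C2), $K_{n_0}\cdots K_{N-1}\rho_N^\vartheta$ is then a nonzero multiple of $\phi_{n_0}+o(1)$. Applying the fixed operator $K_1\cdots K_{n_0-1}$ and using (12), we see that $\psi_N$ is a nonzero multiple of $\phi_1+o(1)$. Here $\phi_1$ is the profile at $z+1$, so (10) gives (13). It remains to prove (C1) and (C3).

*Class (A).* The shortest passage time from distance $u$ is $t(u)=\ln(1+u/c)=T_{\min}\vartheta(u)$. It occurs with probability $e^{-kt(u)}$. For $\zeta=x+iy$ with $x>0$, we thus have
$$\phi_\zeta(u)=e^{-(\zeta+k)t(u)}[1+\alpha_\zeta(u)],\qquad \alpha_\zeta(u)=e^{kt(u)}\,\mathbb E\big[e^{-\zeta[T(u)-t(u)]};T(u)>t(u)\big].$$
One way to reach the threshold from the reset is to stay in the up state until the distance is $u$. Therefore $\phi_x(1)\ge e^{-(x+k)[t(1)-t(u)]}\phi_x(u)$. With $q=e^{-kT_{\min}}$, this yields
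$$|\alpha_\zeta(u)|\le\alpha_x(u)\le\alpha_x(1)=\delta_x/q,$$
which tends to zero as $x\to\infty$. Also $|\alpha_{\zeta+1}-\alpha_\zeta|\le q^{-1}\sup_t te^{-xt}\le1/(qx)$. We have
$$h_n=g_n\,e^{-t(u)}\,\frac{1+\alpha_{z+n+1}}{1+\alpha_{z+n}},$$
and $g_n=n/c+O(1)$ by (A2). This proves (C1). Furthermore,
$$w_N(u)=\frac{[1+\alpha_{z+N}(1)]^{\vartheta(u)}}{1+\alpha_{z+N}(u)}=1+O(\delta_N).$$
This proves (C3) with $b_N=1$, as well as the error estimate.

*Class (B).* Here $T_{\min}=0$ and $\vartheta(u)=u$. By Appendix A, $\phi_\zeta$ has no zeros, and
$$h(u,\zeta):=-\partial_u\ln F(u,\zeta)=\frac{F(u,\zeta+1)}{F(u,\zeta)}=\lim_{w\downarrow0}\frac1w\,\mathbb E\big[1-e^{-\zeta T(u+w\to u)}\big].\tag{C4}$$
For real $x$, normalize the integrand of (A3) to a probability density in $p$. The mean of $p$ is $h(u,x)$, and the mean of $pu+\kappa(p)$ is $x$. Jensen's inequality gives $x\ge Dh^2-|\mu-v_T|h-\lambda$. Hence $0<h(u,x)\le C\sqrt x$ for $x\ge1$, uniformly in $u$.

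For $\zeta=x+iy$ and $t\ge0$, we have the elementary bounds
$$|e^{-\zeta t}-e^{-xt}|\le\frac{|y|}{x}(1-e^{-xt}),\qquad |e^{-\zeta t}|(1-e^{-t})^j\le\frac{j!}{x^j}(1-e^{-xt}),\quad j=1,2.$$
They pass to the limit in (C4). The first gives $|h(u,\zeta)-h(u,x)|\le|y|\,h(u,x)/x$. Since $h_n=h(\cdot,z+n)$, this proves (C1), and the bounds also give
$$\begin{aligned}\|h_n\|&=O(n^{1/2}),&\|\mathrm{Im}\,h_n\|&=O(n^{-1/2}),\\ \|h_{n+1}-h_n\|&=O(n^{-1/2}),&\|h_{n+2}-2h_{n+1}+h_n\|&=O(n^{-3/2}).\end{aligned}\tag{C5}$$

Put $L_n=\int_0^1h_n$ and $\vartheta_n(u)=L_n^{-1}\int_0^uh_n$, so that $\phi_n=e^{-L_n\vartheta_n}$ and $\rho_n=e^{-L_n}$. With $\beta_n(u)=\int_0^u(h_{n+1}-h_n)$, the definition of $h_n$ reads $h_n=g_ne^{-\beta_n}$. Hence $\vartheta_n(u)=\int_0^ue^{-\beta_n}\big/\int_0^1e^{-\beta_n}$, and (C5) implies
$$\|\vartheta_n-u\|=O(n^{-1/2}),\qquad\|\vartheta_{n+1}-\vartheta_n\|=O(n^{-3/2}).\tag{C6}$$

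For an integer $l\ne0$, let $e_{l,n}=\exp(2\pi il\vartheta_n)$. Carrying out the integrals in (C2) gives
$$M_ne_{l,n}=\lambda_{l,n}\,e_{l,n},\qquad\lambda_{l,n}=\frac{L_n}{L_n-2\pi il}.$$
For large $n$, we have $|\mathrm{Im}\,L_n|\le1$ and therefore $|L_n-2\pi il|^2\ge|L_n|^2+1$. Since $|L_n|^2=O(n)$, it follows that $|\lambda_{l,n}|\le1$ and $\prod_n\lambda_{l,n}=0$.

In the product $M_n\cdots M_{N-1}e_{l,N}$, replace $e_{l,j+1}$ by $e_{l,j}$ before applying each $M_j$. By (C6) and the uniform bound on products, the errors add up to $O(n^{-1/2})$ for fixed $l$:
$$M_n\cdots M_{N-1}e_{l,N}=\Big(\prod_{j=n}^{N-1}\lambda_{l,j}\Big)e_{l,n}+O(n^{-1/2}).$$
Apply $M_{n_0}\cdots M_{n-1}$, and let first $N\to\infty$ and then $n\to\infty$. Since $e_{l,N}\to e^{2\pi ilu}$ uniformly, we obtain
$$\|P_Ne^{2\pi ilu}\|\to0\qquad(l\ne0).\tag{C7}$$

Finally, $w_N(u)=\exp\int_0^u(h_N-L_N)$, where
$$h_N-L_N=g_N\Big(e^{-\beta_N}-\int_0^1e^{-\beta_N}\Big)=O(1).$$
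By (C5), the imaginary part of this function is $O(N^{-1/2})$. The $w_N$ are therefore uniformly Lipschitz with $w_N(0)=w_N(1)=1$, and their means $b_N=\int_0^1w_N$ stay away from zero. Fejér sums of a fixed, sufficiently high order approximate all the $w_N$ to any prescribed accuracy. Together with (C7), $P_N1=1$ and the uniform bound on $P_N$, this gives (C3). ∎

## Appendix D

We prove Theorem 3. For the firing states, write $b_j=1/c_j$, $k_j=-Q_{jj}$, $d_j=\ln(1+b_j)$ and $q_j=e^{-k_jd_j}$. Since $\tau=0$, we have $R(z)=\Phi_z(1)$.

*Step 1: what the intervals reveal.* Suppose that an interval passes through the states $i_0,\dots,i_n$, with switching times $\theta_1,\dots,\theta_n$. Integrating (1) gives
$$c_{i_n}e^T=1+c_{i_0}+\sum_{r=1}^n(c_{i_r}-c_{i_{r-1}})e^{\theta_r}.$$
The switching times have a joint density, and $c_{i_1}\ne c_{i_0}$. Intervals with a switch therefore contribute no atoms. The atoms of the interval distribution are exactly the distinct numbers $d_j$, which determine $m$ and $B$. For adjacent intervals $T,T'$,
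$$\Pr(T'=d_j\mid T=d_j)=q_j,\qquad\mathbb E[e^{-zT};T'=d_j]=[\pi R(z)]_j\,q_j.$$
The data thus determine the $k_j$, the vector $\pi R(z)$, and also $\pi=\pi R(0)$ and $r_0$.

*Step 2: $G$ is determined by its asymptotic series.* If there are no non-firing states, this is clear from (A1). Otherwise, let $P_{lj}(t)=\Pr_l(\Theta\le t,J=j)$, with $\Theta$ as in Appendix A.

Parametrize the times $t'\in[0,t]$ by $e^{t'}=1+ay$, where $a=e^t-1$ and $y\in[0,1]$. For a trajectory started at threshold, $e^{t'}(v-v_T)=a\int_0^yc_{i(y')}\,dy'$, where $i(y')$ is the current state. Whether and in which state it returns depends only on the sequence of states and on the switching positions in $y$, and not on $t$.

Realize the chain with a Poisson clock of rate $\nu>\max_i|Q_{ii}|$ and the transition matrix $I+Q/\nu$. Then
$$P_{lj}(t)=e^{-\nu t}\sum_{n\ge1}\ \int_{0<y_1<\dots<y_n<1}p_n(y)\prod_{r=1}^n\frac{\nu a\,dy_r}{1+ay_r},$$
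with functions $0\le p_n\le1$ that do not depend on $t$. For complex $t$ with $|\mathrm{Im}\,t|\le1$, we have $|1+ay|\ge(1-y+ye^{\mathrm{Re}\,t})\cos1$, and hence
$$\int_0^1\frac{|a|\,dy}{|1+ay|}\le2|\mathrm{Re}\,t|+4.$$
So $P$ is analytic in this strip and bounded by $Ce^{3\nu|\mathrm{Re}\,t|}$. By Cauchy's estimates, each of its derivatives obeys such a bound on the real axis.

Set $\sigma=3\nu+1$. Repeated integration by parts in $\Psi(z)=\int_0^\infty e^{-zt}P'(t)\,dt$ gives the asymptotic expansion
$$G(z)\sim zB+\sum_{n\ge0}G_nz^{-n},\qquad\mathrm{Re}\,z\ge\sigma,\tag{D1}$$
with $G_0=-BQ_{++}$ and $G_n=-BQ_{+-}P^{(n)}(0)$ for $n\ge1$. These coefficients determine the analytic function $Q_{+-}P(t)$, and thus $G$.

*Step 3: $G$ determines $\Phi$.* Suppose that a solution of (5) is bounded for $u\in[0,1]$ and $z$ in a right half-plane $\mathrm{Re}\,z\ge\sigma'\geq1$, and that it vanishes at $u=u_0$. By (A1), $\|G(z)\|\le C_1|z|$ there. Iterating the integrated equation $n$ times bounds the solution at $u>u_0$ by
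$$C\,[C_1(u-u_0)]^n\,\frac{|z|(|z|+1)\cdots(|z|+n-1)}{n!}.$$
This tends to zero if $u-u_0<1/C_1$. Finitely many such steps cover $[0,1]$, so bounded solutions are unique.

*Step 4: expansion of $\Phi$.* We use the method of progressing waves [18]. We claim that, for $\mathrm{Re}\,z\ge\sigma+1$ and every $M$,
$$\Phi_z(u)=\sum_{l=1}^m(1+b_lu)^{-z}\sum_{n=0}^MA_{l,n}(u)z^{-n}+O(|z|^{-M-1}).\tag{D2}$$
Inserting the formal series $A_l(u,z)=\sum_nA_{l,n}(u)z^{-n}$ into (5) gives
$$(1+b_lu)\,\partial_uA_l(u,z)=zb_lA_l(u,z)-A_l(u,z+1)G(z),\qquad\sum_lA_l(0,z)=I.$$
At order $z$, this says $A_{l,0}(b_l-B)=0$. At order $z^{-n}$, it says
$$A_{l,n+1}(b_l-B)=(1+b_lu)A_{l,n}'+A_{l,n}(G_0-nB)+A_{l,0}G_n+U_{l,n}.\tag{D3}$$
Here $U_{l,n}$ involves only $B$ and the $A_{l,p}$ and $G_p$ with $p<n$. For $n=0$, the last two terms are absent.

Since the $b_j$ are distinct, each column $j\ne l$ of (D3) gives column $j$ of $A_{l,n+1}$. Column $l$ of (D3) is a linear differential equation for column $l$ of $A_{l,n}$. Its initial value follows from $\sum_{l'}A_{l',n}(0)=\delta_{n0}I$, because column $l$ of the other summands is already known. The coefficients are thus uniquely defined and smooth. The only nonzero entry of $A_{l,0}$ is
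$$(A_{l,0})_{ll}=(1+b_lu)^{-k_l}.\tag{D4}$$

To justify the expansion, denote the finite sum in (D2) by $\Phi^M$, with $M\ge2$. It equals $I$ at $u=0$. It satisfies (5) up to a residual that is analytic and $O(|z|^{-M})$ for $\mathrm{Re}\,z\ge\sigma$, uniformly in $u$. Let $\mathcal H$ be the space of matrix functions $f(t)$ that vanish for $t<0$ and for which $e^{-\sigma t}f$ belongs to the Sobolev space $H^{M-1}(\mathbb R)$. By the Paley–Wiener theorem, the residual is the Laplace transform of an element of $\mathcal H$, which depends continuously on $u$.

By (A1), equation (5) reads in the time domain
$$\partial_uf=-\partial_t(e^{-t}f)B+(e^{-t}f)*\Pi,$$
where $\Pi$ is a finite matrix measure on $[0,\infty)$. The first term transports column $j$ along $t\mapsto\ln(e^t+b_ju)$. These maps have bounded displacement, and they and their inverses have bounded derivatives of all orders. The transport therefore defines a strongly continuous semigroup on $\mathcal H$. The second term is a bounded operator on $\mathcal H$, and adding a bounded operator to a generator gives a generator [19].

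Duhamel's formula now gives a correction $f(u)$, bounded in $\mathcal H$ and zero at $u=0$, that cancels the residual. Its transform $\tilde f$ is $O(|z|^{1-M})$ for $\mathrm{Re}\,z\ge\sigma+1$. By Step 3, $\Phi=\Phi^M+\tilde f$. Using this with $M+2$ in place of $M$ proves (D2).

*Step 5: comparison of coefficients.* Set $u=1$ in (D2) and let $z\to\infty$ along a vertical line. A trigonometric sum with the distinct frequencies $d_l$ can tend to zero only if all its coefficients vanish. Proceeding order by order, we see that $\pi R(z)$ determines every vector $\pi A_{l,n}(1)$.

Now take two noises with the same data. The diagonal entries $(G_0)_{ll}=b_lk_l$ agree. By (D3) and (D4), for $j\ne l$,
$$[\pi A_{l,1}(1)]_j\,(b_l-b_j)=\pi_lq_l\,(G_0)_{lj}.$$
Since $\pi_lq_l>0$, the matrices $G_0$ agree.

Suppose that $G_0,\dots,G_{n-1}$ agree for some $n\ge1$, and let $\Gamma$ be the difference of the two matrices $G_n$. By the recursion, the $A_{l,p}$ with $p<n$ agree, and so do the columns $j\ne l$ of $A_{l,n}$. The difference $a(u)$ of the two columns $l$ of $A_{l,n}$ therefore obeys
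$$(1+b_lu)a'+b_l(k_l-n)a=-(1+b_lu)^{-k_l}\,\Gamma_{ll}\,\mathbf e_l^{\mathsf T},\qquad a(0)=0.$$
Hence $a(1)$ is a strictly negative multiple of $\Gamma_{ll}\mathbf e_l^{\mathsf T}$. The data require $\pi a(1)=0$, so $\Gamma_{ll}=0$ and the matrices $A_{l,n}$ agree.

Subtracting the two versions of (D3) at $u=1$ and multiplying by $\pi$ now gives $\pi_lq_l\Gamma_{lj}=0$ for $j\ne l$. Thus $\Gamma=0$. By induction, all coefficients in (D1) agree. By Steps 2 and 3, so do $G$ and $R$, and by Theorem 1 so do the susceptibilities. ∎
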